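# Double Robustness, State by State: Value Intervals When Both Function Classes Are Misspecified

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax value interval of Jiang and Huang for off-policy evaluation is valid if the value-function class is correct at every state, or if the importance-weight class is correct at every state. We ask what happens when neither holds:

(1) Can an interval stay valid if each class is correct only where the other is wrong?

(2) When both classes are slightly wrong, which of their errors matter?

The minimax interval fails the first test on a five-state MDP, as does every method that sees only its loss. We give a one-pass interval whose distance from the true return is at most a *state-by-state product*: the error of a candidate weight times the gap between a Bellman subsolution and supersolution in the value class. Its length is controlled by the weight class alone. Both bounds have leading constant 1, and neither constant can be improved. We then determine how the location of the errors matters, with matching upper and lower bounds on every transition graph. Exact validity is possible if and only if no weight error lies at or upstream of a value error.

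## 1 Introduction

Off-policy evaluation (OPE) in large state spaces relies on function classes that are rarely exactly right. Jiang and Huang [1] showed how to hedge between two of them, a class $\mathcal Q$ of value functions and a class $\mathcal W$ of marginalized importance weights. Their interval contains the return $J(\pi)$ if either class is realizable, and it shrinks to a point if both are.

The word "either" refers here to the whole state space, yet the two classes tend to fail in different places. Weights are simplest near the initial state, and cease to exist once the policy leaves the support of the data. Values are simplest near the end of an episode. It is therefore plausible that both classes are misspecified although one of them is correct at every state. This raises two questions.

- Does double robustness hold state by state?
- The validity theorems of [1] bound the *miss*, the distance from $J(\pi)$ to the interval, by the error of a single class. What is the best possible bound in terms of both classes and the places where they err?

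We answer both. Call $(q^-,q^+)$ a *bracket* if $q^-$ is a subsolution and $q^+$ a supersolution of the Bellman equation. We construct an interval that, with high probability, satisfies

$$\text{miss}\ \le\ \sum_x \big|w(x)\mu(x)-d^\pi(x)\big|\,\big(q^+(x)-q^-(x)\big)$$

simultaneously for all $w\in\mathcal W$ and all brackets in $\mathcal Q$ (Sec. 4). Here $\mu$ is the data distribution and $d^\pi$ the target occupancy. Realizability of either class makes one factor vanish identically. Our interval is valid as soon as one of the two factors vanishes at each $x$.

A bracket can close at $x$ only if it also closes everywhere downstream of $x$. Sec. 5 shows that this asymmetry is inherent. Correct weights early and correct values late suffice for validity. One step with wrong weights, followed any number of steps later by one step with wrong values, defeats every method. Sec. 6 gives the consequences for policy optimization.

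**On Statistical Errors and Computation.** Our guarantees are finite-sample, with the usual $n^{-1/2}$ rate and logarithmic dependence on the class sizes. The algorithm enumerates finite classes, and we make no claim of oracle efficiency.

## 2 Preliminaries

**Markov Decision Processes.** Consider a finite MDP with discount $\gamma\in(0,1)$, rewards in $[0,R_{\max}]$, a known initial state $s_0$, and a deterministic target policy $\pi$. Let $V=R_{\max}/(1-\gamma)$. We write $x=(s,a)\in\mathcal X$, $x_0=(s_0,\pi(s_0))$, and $x'=(s',\pi(s'))$ for the successor of $x$.

Define $(Pf)(x)=\mathbb E[f(x')\mid x]$ and $(\mathcal Tq)(x)=\mathbb E[r\mid x]+\gamma(Pq)(x)$. The operator $\mathcal T$ is monotone, maps $[0,V]^{\mathcal X}$ into itself, and has fixed point $Q^\pi$. The discounted occupancy $d^\pi$ is unnormalized, with total mass $1/(1-\gamma)$. The return is $J(\pi)=Q^\pi(x_0)$.

**Data and Function Approximation.** We observe $n$ i.i.d. tuples $(x_t,r_t,x_t')$ with $x_t\sim\mu$. No coverage is assumed. The classes $\mathcal Q\subset[0,V]^{\mathcal X}$ and $\mathcal W\subset[0,C]^{\mathcal X}$ are finite, with $C\ge1$. We add the constants $0$ and $V$ to $\mathcal Q$.

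We call $q$ *correct at $x$* if $q(x)=Q^\pi(x)$, and $w$ *correct at $x$* if $w(x)\mu(x)=d^\pi(x)$. A class is *realizable* if one of its members is correct everywhere. A set $U\subseteq\mathcal X$ is *upstream* if it cannot be entered, meaning that $x\notin U$ implies $x'\notin U$ almost surely.

**The Minimax Loss.** With $\mathbb E_w[\cdot]=\mathbb E_\mu[w(x)\,\cdot\,]$, let

$$\ell(w,f)=f(x_0)+\mathbb E_w[\gamma f(x')-f(x)],\qquad L(w,q)=\mathbb E_w[r]+\ell(w,q).$$

The endpoints in [1] are the min–max and max–min values of $L$ over $\mathcal W\times\mathcal Q$. Write $\langle a,b\rangle=\sum_xa(x)b(x)$. The flow equation $d^\pi=\mathbf 1_{x_0}+\gamma P^\top d^\pi$ gives

$$L(w,q)-J(\pi)=\langle w\mu-d^\pi,\ \mathcal Tq-q\rangle. \tag{1}$$

Also $\ell(w,f)=\langle\rho_w,f\rangle$, where $\rho_w=\mathbf 1_{x_0}+\gamma P^\top(w\mu)-w\mu$ is the *flow residual* of $w$. It satisfies $\|\rho_w\|_1\le2\|w\mu-d^\pi\|_1$.

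**Collapsing Intervals.** The interval $[0,V]$ never misses, so lower bounds need some requirement of tightness. Fix the classes and $n$. A possibly randomized procedure is *$\tau$-collapsing* if, whenever both classes are realizable, its output lies in $[J(\pi)-\tau,J(\pi)+\tau]$ with probability at least $3/4$.

## 3 Related Work

**Minimax OPE.** The loss $L$ and its two parts underlie the methods of [2, 3, 4], as well as the interval of [1], which is the closest work to ours. To our knowledge, no earlier interval has a validity guarantee when the two classes fail on complementary sets of states.

**Double and Multiple Robustness.** For a *given* pair $(w,q)$, Eq. (1) is the familiar product form of the doubly robust bias [5, 6]. In longitudinal causal inference, Molina et al. [7] obtain consistency when early propensity models and late outcome models are correct. Luedtke et al. [8] allow either model at each step. There, propensities are fitted by supervised learning on trajectories. Marginalized weights have no such regression target, and the difficulty in our setting is that we do not know which candidates to put into (1).

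**OPE without Completeness.** Van der Laan and Kallus [9] show that a realizable weight class alone permits consistent OPE, and they give a conservative lower bound when coverage fails. Combined with weighted value estimation [10] or Bellman tournaments [11], this approach yields point estimates governed by the global approximation errors of the classes. Those errors are unknown and do not vanish in our setting, so these bounds do not give a valid interval here. The case $\mathcal Q=\{0,V\}$ of our theorems recovers consistency under weight realizability for finite classes.

**Borrowed Tools.** Bousquet, Kane and Moran [12] showed that hypothesis selection improves when the output may leave the candidate class. Pointwise weighted medians with balanced sign tests, and their use with multiplicative weights, appear in recent work on that problem by Zou [13] and Aamand et al. [14]; see also [15]. We adapt this device to a flow equation, using the Prod update of [16]. Bounding values by sub- and supersolutions is classical in approximate dynamic programming [17]. Our lower bounds hide latent states in a large state space, as in [18, 19].

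## 4 The Bracket Interval

### 4.1 The Minimax Loss Is Not Enough

**Proposition 1.** *There are five-state MDPs $M_0,M_1$, with common $\mu$, $\mathcal Q$ and $\mathcal W$, such that:*

1. *In $M_0$, both classes are realizable and $J(\pi)=\gamma^2V/2$.*
2. *In $M_1$, some $w\in\mathcal W$ is correct on an upstream set $U$, some $q\in\mathcal Q$ is correct outside $U$, and $J(\pi)=\gamma^2V$.*
3. *$\mathbb E_w[r]$ and $\ell(w,q)$ agree in the two MDPs for all $w\in\mathcal W$ and $q\in\mathcal Q$.*

*Proof.* There is one action, and $\mu$ is uniform. In $M_\theta$, the state $s_0$ moves to $u_\pm$ with probability $(1\pm\theta)/2$, and $u_\pm$ moves to $v_\pm$. The state $v_\pm$ is absorbing with reward $R_{\max}(1\pm\theta)/2$. All other rewards are zero.

Restrict the classes to functions with $q(u_+)=q(u_-)$ and $w(v_+)=w(v_-)$. These restrictions allow us to include the functions required by claims 1 and 2, with $U=\{s_0,u_+,u_-\}$. The first restriction makes $\ell$ independent of $\theta$, and the second does the same for $\mathbb E_w[r]$. ∎

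By (1), all minimax values of $L$ equal $\gamma^2V/2$ in $M_0$, and hence also in $M_1$. So on $M_1$ the minimax interval has length zero and reports half the true return. Claim 3 extends to convex hulls, so any remedy must compute new statistics.

### 4.2 Value Interval for Misspecified $\mathcal Q$ and Misspecified $\mathcal W$

A pair $(q^-,q^+)$ is a *bracket* if $q^-\le\mathcal Tq^-$ and $\mathcal Tq^+\le q^+$ pointwise. Iterating $\mathcal T$ gives $q^-\le Q^\pi\le q^+$. Both $(0,V)$ and $(Q^\pi,Q^\pi)$ are brackets. We measure joint misspecification by

$$\Phi=\min_{w\in\mathcal W}\ \min_{\text{brackets }(q^-,q^+)\in\mathcal Q^2}\ \langle|w\mu-d^\pi|,\ q^+-q^-\rangle .$$

The algorithm is not told which pairs are brackets.

A *sign* of a function $h$ is any $\sigma:\mathcal X\to[-1,1]$ with $\sigma h=|h|$. The next lemma lets an arbitrary weight $\tilde w$ stand in for the unknown good candidate $w$.

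**Lemma 2 (Comparison Lemma for Brackets).** *Let $(q^-,q^+)$ be a bracket, $m=(q^++q^-)/2$ and $\psi=(q^+-q^-)/2$. For any $w,\tilde w:\mathcal X\to\mathbb R$ and any sign $\sigma$ of $\tilde w-w$,*

$$|L(\tilde w,m)-J(\pi)|\ \le\ \langle|w\mu-d^\pi|,\ q^+-q^-\rangle-\ell(\tilde w,\psi\sigma).$$

*Proof.* Call the inner product on the right $\phi$. If $q^-\le g\le q^+$, then monotonicity gives $q^-\le\mathcal Tg\le q^+$. Hence $|\mathcal Tg-g|\le q^+-q^-$, and (1) yields $|L(w,g)-J(\pi)|\le\phi$.

Take $g=m-\psi\sigma$. Where $\tilde w>w$ we have $g=q^-\le\mathcal Tg$, and where $\tilde w<w$ we have $g=q^+\ge\mathcal Tg$. Therefore

$$L(\tilde w,g)-L(w,g)=\langle(\tilde w-w)\mu,\ \mathcal Tg-g\rangle\ge0 .$$

It follows that $L(\tilde w,m)=L(\tilde w,g)+\ell(\tilde w,\psi\sigma)\ge J(\pi)-\phi+\ell(\tilde w,\psi\sigma)$. The choice $g=m+\psi\sigma$ reverses the comparison and gives $L(\tilde w,m)\le J(\pi)+\phi-\ell(\tilde w,\psi\sigma)$. ∎

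**Derivation of the Interval.** The term $\ell(\tilde w,\psi\sigma)$ can be estimated from data. We will make it nearly nonnegative, on average, for all candidates at once.

A *test* is a triple $e=(w_e,\psi_e,g_e)$ of one of the forms

$$\big(w,\ |q-q'|/2,\ 0\big)\quad\text{or}\quad\big(w,\ V,\ q-q'\big),\qquad w\in\mathcal W,\quad q,q'\in\mathcal Q .$$

The first form will give validity and the second tightness. There are $N=2|\mathcal W||\mathcal Q|^2$ tests, counted with multiplicity, and each satisfies $|g_e|\le\psi_e\le V$.

**Lemma 3 (Balancing; cf. [13, 14]).** *For every distribution $\lambda$ on tests, there are $\tilde w:\mathcal X\to[0,C]$ and signs $\sigma_w$ of $\tilde w-w$, for $w\in\mathcal W$, such that the functions $f_e=\psi_e\sigma_{w_e}+g_e$ satisfy $\sum_e\lambda(e)f_e\equiv0$.*

*Proof.* Fix $x$, and let $c_1<\dots<c_j$ be the distinct values of $w(x)$ over $w\in\mathcal W$. For $i\le j$ and $\theta\in[-1,1]$, put $\tilde w(x)=c_i$. Set $\sigma_w(x)$ to $1$, $\theta$ or $-1$ according as $w(x)$ is below, equal to or above $c_i$. Let $F(i,\theta)$ be the resulting value of $\sum_e\lambda(e)f_e(x)$.

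Then $F$ is continuous in $\theta$, and $F(i,1)=F(i+1,-1)$. Since $|g_e|\le\psi_e$, we also have $F(1,-1)\le0\le F(j,1)$. So $F$ has a zero, and we take the first one. ∎

Thus $\tilde w(x)$ is a weighted quantile of the candidates at $x$. It can follow different candidates at different states.

Fix $\delta\in(0,1)$, let $\iota=\log(2N/\delta)$, and assume $n\ge4\iota$. Set

$$\eta=\frac1{6CV}\sqrt{\iota/n},\qquad \varepsilon=22\,CV\sqrt{\iota/n}.$$

Start from the uniform distribution $\lambda_1$. For $t=1,\dots,n$:

1. Obtain $w_t$, $\sigma_{t,w}$ and $f_{t,e}$ by applying Lemma 3 to $\lambda_t$.
2. Compute $z_{t,e}=f_{t,e}(x_0)+w_t(x_t)\big(\gamma f_{t,e}(x_t')-f_{t,e}(x_t)\big)$.
3. Update $\lambda_{t+1}(e)=\lambda_t(e)(1-\eta z_{t,e})$.

The update keeps $\lambda_t$ a probability distribution (App. A). Step 1 is needed only at $x_0$, $x_t$ and $x_t'$, so the running time is $\tilde O(nN)$. Finally, let

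$$\hat L(q)=q(x_0)+\frac1n\sum_{t=1}^nw_t(x_t)\big(r_t+\gamma q(x_t')-q(x_t)\big).$$

The *bracket interval* has endpoints

$$\mathrm{LB}=\min_{q\in\mathcal Q}\hat L(q)-\varepsilon,\qquad \mathrm{UB}=\max_{q\in\mathcal Q}\hat L(q)+\varepsilon .$$

**Properties of the Interval.** The next two theorems hold on a common event of probability at least $1-\delta$. Neither assumes realizability. The proofs are in App. A.

**Theorem 4 (Validity).** $\ \mathrm{LB}-\Phi\le J(\pi)\le\mathrm{UB}+\Phi$.

**Theorem 5 (Tightness).** $\ \mathrm{UB}-\mathrm{LB}\le V\min_{w\in\mathcal W}\|\rho_w\|_1+4\varepsilon$.

In particular, the interval is $4\varepsilon$-collapsing when $\delta\le1/4$. The user need not design brackets, because they can be generated from an ordinary value class.

**Corollary 6 (State-by-State Double Robustness).** *Let $\mathcal U$ be a family of subsets of $\mathcal X$. Add to $\mathcal Q$ the functions $q\mathbf 1_{U^c}$ and $q\mathbf 1_{U^c}+V\mathbf 1_U$, for all $q\in\mathcal Q$ and $U\in\mathcal U$. Suppose that for some upstream $U\in\mathcal U$, a member of $\mathcal W$ is correct on $U$ and a member of the original $\mathcal Q$ is correct outside $U$. Then $J(\pi)\in[\mathrm{LB},\mathrm{UB}]$ with probability at least $1-\delta$.*

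*Proof.* Consider the two functions added for this $q$ and $U$. Outside $U$ they equal $Q^\pi$, and they satisfy the Bellman equation there because successors stay outside $U$. On $U$ they equal $0$ and $V$ respectively. They therefore form a bracket of width $V\mathbf 1_U$, so $\Phi=0$. ∎

Not knowing $U$ adds only $O(\log(1+|\mathcal U|))$ to $\iota$. The cases $U=\emptyset$ and $U=\mathcal X$ are realizability of $\mathcal Q$ and of $\mathcal W$. The corollary also covers the instance $M_1$ of Proposition 1.

**Remark 1 (What is given up).** The length bound of [1] tests the flow residual only against $\mathcal Q$, whereas Theorem 5 uses its $\ell_1$ norm. If $\mathcal Q$ is known to be realizable, the minimax interval can therefore be shorter. That interval is also valid when the true weight lies only in the convex hull of $\mathcal W$, which Theorem 4 does not guarantee.

### 4.3 Optimality of the Constants

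The coefficient 1 on $\Phi$ in Theorem 4 and the coefficient 1 on $V\|\rho_w\|_1$ in Theorem 5 are both best possible (App. B).

**Proposition 7.** *Fix $a\in(0,1/2]$ and any $n$. Each statement below holds for some classes with $|\mathcal W|\le2$, $|\mathcal Q|\le4$ and $C=2/(1-\gamma)$.*

1. *Every $\tau$-collapsing procedure misses by at least $a\gamma^2V-\tau$, with probability at least $1/2$, on some instance with $\Phi\le a\gamma^2V/(1-a)$.*
2. *Suppose a procedure is valid with probability $1-\delta$ whenever $\mathcal Q$ is realizable. Then its length is at least $a\gamma V$, with probability at least $1-2\delta$, on some instance with $\min_w\|\rho_w\|_1=a\gamma$.*

## 5 On the Location of Misspecification

We now measure value errors in the ordinary way, by $|q-Q^\pi|$, and ask how their position affects the miss. Proofs are in App. C.

**Setup.** Partition $\mathcal X$ into known regions $\mathcal X_1,\dots,\mathcal X_k$, such as time steps or stages of a task. Let $G$ be a directed graph on the regions in which every vertex has an outgoing edge; loops are allowed. An MDP *respects* $G$ if $x\in\mathcal X_u$ can have a successor $x'\in\mathcal X_v$ only when $u\to v$.

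Let $\alpha\in[0,\infty)^k$ and $\beta\in[0,V]^k$. An instance has *profile* $(\alpha,\beta)$ if some $w\in\mathcal W$ and $q\in\mathcal Q$ satisfy

$$\sum_{x\in\mathcal X_u}|w(x)\mu(x)-d^\pi(x)|\le\alpha_u,\qquad\max_{x\in\mathcal X_u}|q(x)-Q^\pi(x)|\le\beta_u\qquad\text{for all }u .$$

The *downstream value error* $D$ is the unique solution of

$$D_u=\min\Big\{V,\ \beta_u+\gamma\max_{v:\,u\to v}D_v\Big\}.$$

Apart from the cap, $D_u$ is the largest discounted sum of value errors along a walk from $u$.

To generate brackets, replace $\mathcal Q$ by the class $\mathcal Q^\sharp$ of all functions $q\pm\psi$ clipped to $[0,V]$. Here $q\in\mathcal Q$, and $\psi$ is constant on each region, with values that are multiples of $R_{\max}/n$ in $[0,3V]$. This adds $O(k\log\frac n{1-\gamma})$ to $\iota$ and requires no knowledge of $G$, $\alpha$ or $\beta$.

**Theorem 8 (Upper Bound).** *On every instance that respects $G$ and has profile $(\alpha,\beta)$, with probability at least $1-\delta$, the bracket interval for $(\mathcal W,\mathcal Q^\sharp)$ misses by at most*

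$$4\sum_u\alpha_uD_u+\frac{2V\|\alpha\|_1}{n}.$$

For the converse, the weight errors must be ones that a trajectory can reach. Call $\alpha$ *attainable* if each $u$ with $\alpha_u>0$ ends a walk of some length $t_u\ge1$ from the region of $x_0$, and $\sum_{u:\alpha_u>0}\gamma^{-t_u}\alpha_u\le1$.

**Theorem 9 (Lower Bound).** *Fix any $G$, any $\beta$, any attainable $\alpha$, and any $n$. There are a partitioned state space and classes, consisting of two weights bounded by $2/(1-\gamma)$ and two value functions besides the constants, with the following property. Every $\tau$-collapsing procedure, even one that knows $(G,\alpha,\beta)$, misses by at least*

$$\frac{\gamma}{16}\sum_u\alpha_uD_u-\tau$$

*with probability at least $1/2$ on some instance that respects $G$ and has profile $(\alpha,\beta)$.*

For $\gamma\ge1/2$, the optimal large-sample miss is therefore $\Theta(\sum_u\alpha_uD_u)$, with absolute constants, for every graph and every attainable profile.

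**Corollary 10 (Dichotomy).** *Let $F_{\mathcal W}$ and $F_{\mathcal Q}$ be sets of regions, with each region of $F_{\mathcal W}$ reachable from that of $x_0$ in one or more steps. Consider the instances respecting $G$ in which some $w$ is correct outside $F_{\mathcal W}$ and some $q$ is correct outside $F_{\mathcal Q}$. The following are equivalent:*

1. *Some procedure is valid on all these instances with probability at least $3/4$, and is $\tau_n$-collapsing with $\tau_n\to0$ at a rate independent of the state space.*
2. *$G$ has no walk, of length zero or more, from $F_{\mathcal W}$ to $F_{\mathcal Q}$.*

**Remark 2 (The price of a second candidate).** If we knew the good pair $(w,q)$, then (1) would give

$$|L(w,q)-J(\pi)|\le\sum_u\alpha_u\Big(\beta_u+\gamma\max_{u\to v}\beta_v\Big).$$

A weight error would then interact only with value errors at most one step ahead. With just two candidates per class, it interacts with the entire future. When the regions are time steps and the cap is inactive, the optimal miss is of order $\sum_{i\le j}\gamma^{j-i}\alpha_i\beta_j$, and the terms with $i>j$ are absent.

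## 6 On Policy Optimization

Compute the interval for each policy in a finite class $\Pi$, with $\delta/|\Pi|$ in place of $\delta$. Write $\Phi^\pi$ for the corresponding value of $\Phi$, and let $\alpha^\pi=\min_{w\in\mathcal W}\|w\mu-d^\pi\|_1$.

**Proposition 11.** *Let $\hat\pi$ maximize $\mathrm{LB}^\pi$ and let $\check\pi$ maximize $\mathrm{UB}^\pi$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*

$$J(\pi)-J(\hat\pi)\le3V\alpha^\pi+\Phi^{\hat\pi}+4\varepsilon,\qquad J(\pi)-J(\check\pi)\le3V\alpha^{\check\pi}+\Phi^{\pi}+4\varepsilon .$$

*Proof.* The bracket $(0,V)$ gives $\Phi^\pi\le V\alpha^\pi$. By Theorems 4 and 5, both endpoints for $\pi$ then lie within $3V\alpha^\pi+4\varepsilon$ of $J(\pi)$. Now use $J(\hat\pi)+\Phi^{\hat\pi}\ge\mathrm{LB}^{\hat\pi}\ge\mathrm{LB}^\pi$ and $J(\pi)-\Phi^\pi\le\mathrm{UB}^\pi\le\mathrm{UB}^{\check\pi}$. ∎

The exploitation guarantees of [1] need one fixed class to be realizable for all policies. Here each policy may satisfy Corollary 6 with its own unknown set $U$. Pessimism then still competes with every policy whose weight is realized. The second inequality extends the optimal-or-explore guarantee of [1] to comparators with $\Phi^\pi=0$.

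## 7 Conclusions and Open Problems

Double robustness of value intervals holds state by state exactly when the regions that rely on weights are upstream of those that rely on values. One interval attains this, and under approximate specification its miss is optimal up to constants. Three questions remain.

- Can the bracket interval be computed with optimization oracles instead of enumeration?
- Theorem 9 concerns independent transitions. Do whole trajectories from an unknown behavior policy change the rate?
- Can Theorem 4 be extended to the convex hull of $\mathcal W$ at the same statistical cost?

## References

[1] N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.

[2] Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. NeurIPS, 2018.

[3] M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

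[4] O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074.

[5] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. arXiv:1908.08526.

[6] Z. Tang, Y. Feng, L. Li, D. Zhou, and Q. Liu. Doubly robust bias reduction in infinite horizon off-policy estimation. ICLR, 2020.

[7] J. Molina, A. Rotnitzky, M. Sued, and J. Robins. Multiple robustness in factorized likelihood models. Biometrika, 2017.

[8] A. Luedtke, O. Sofrygin, M. van der Laan, and M. Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

[9] L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[10] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

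[11] L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

[12] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[13] L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375.

[14] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066.

[15] S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[17] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. Operations Research, 2003.

[18] D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

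[19] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

## A Proofs of Section 4.2

Write $\xi=CV\sqrt{\iota/n}$, so that $\varepsilon=22\xi$.

**Lemma 12.** *With probability at least $1-\delta$, for all tests $e$ and all $q\in\mathcal Q$,*

$$\frac1n\sum_t\ell(w_t,f_{t,e})\ge-20.5\,\xi,\qquad\Big|\hat L(q)-\frac1n\sum_tL(w_t,q)\Big|\le1.5\,\xi. \tag{2}$$

*Proof.* Since $|f_{t,e}|\le2V$, we have $|z_{t,e}|\le2V(1+2C)\le6CV$. Hence $|\eta z_{t,e}|\le\sqrt{\iota/n}\le1/2$. The quantity $z_{t,e}$ is linear in $f_{t,e}$, so Lemma 3 gives $\sum_e\lambda_t(e)z_{t,e}=0$. Each $\lambda_t$ is therefore a probability distribution.

Using $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$,

$$0\ge\log\lambda_{n+1}(e)\ge-\log N-\eta\sum_tz_{t,e}-\iota .$$

So $\frac1n\sum_tz_{t,e}\ge-2\iota/(\eta n)=-12\xi$ on every dataset.

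The functions $w_t$ and $f_{t,e}$ depend only on the first $t-1$ tuples, so the conditional mean of $z_{t,e}$ is $\ell(w_t,f_{t,e})$. By the Azuma–Hoeffding inequality, the average of the $z_{t,e}$ exceeds the average of these means by more than $6\sqrt2\,\xi$ with probability at most $e^{-\iota}$. This gives the first claim for $e$, since $12+6\sqrt2<20.5$.

Each summand in $\hat L(q)$ lies in $[-CV,CV]$ and has conditional mean $L(w_t,q)-q(x_0)$. The deviation in the second claim thus exceeds $\sqrt2\,\xi$ with probability at most $2e^{-\iota}$. The total failure probability is at most $(N+2|\mathcal Q|)e^{-\iota}\le\delta$. ∎

**Proof of Theorem 4.** Let $w$ and $(q^-,q^+)$ attain $\Phi$, and let $m,\psi$ be as in Lemma 2. Then $e=(w,\psi,0)$ is a test, with $f_{t,e}=\psi\sigma_{t,w}$. Apply Lemma 2 with $\tilde w=w_t$, average over $t$, and use (2):

$$\Big|\frac1n\sum_tL(w_t,m)-J(\pi)\Big|\le\Phi+20.5\,\xi .$$

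Since $L$ is affine in $q$, the second part of (2) shows that $\frac12\big(\hat L(q^-)+\hat L(q^+)\big)$ is within $\Phi+\varepsilon$ of $J(\pi)$. This number lies between $\min_q\hat L(q)$ and $\max_q\hat L(q)$. ∎

**Proof of Theorem 5.** Fix $w\in\mathcal W$ and $q,q'\in\mathcal Q$. Applying (2) to the test $(w,V,q-q')$ gives

$$\hat L(q')-\hat L(q)\le3\xi+\frac1n\sum_t\ell(w_t,q'-q)\le23.5\,\xi+\frac Vn\sum_t\ell(w_t,\sigma_{t,w}).$$

Because $\sigma=\sigma_{t,w}$ is a sign of $w_t-w$,

$$\ell(w_t,\sigma)-\ell(w,\sigma)=\langle(w_t-w)\mu,\ \gamma P\sigma-\sigma\rangle\le-(1-\gamma)\|(w_t-w)\mu\|_1\le0 .$$

Also $\ell(w,\sigma)\le\|\rho_w\|_1$. Hence $\mathrm{UB}-\mathrm{LB}\le V\|\rho_w\|_1+23.5\,\xi+2\varepsilon\le V\|\rho_w\|_1+4\varepsilon$. ∎

## B Hidden States and Proofs of Section 4.3

Let $M_1$ be a single-action MDP whose states are grouped into *labels* of size one or two. Assume that $s_0$ is alone in its label and that the reward is a deterministic function of the label. Fix a fully supported distribution $\nu_y$ on each label $y$.

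The *averaged MDP* $M_0$ has the same states and rewards. From any state with label $y$, it draws $s\sim\nu_y$, draws the next label $y'$ as $M_1$ would from $s$, and moves to a state drawn from $\nu_{y'}$.

Let $d_i$ and $J_i$ be the occupancy and return of $M_i$, and use $\mu=(1-\gamma)d_0$ for both MDPs. Conditionally on the label $y$, the distribution $\mu$ equals $\nu_y$. Consequently (label, reward, next label) has the same law in the two datasets. In $M_0$, the constant weight $1/(1-\gamma)$ is correct, and the Q-function depends only on the label.

**Lemma 13.** *Suppose all members of $\mathcal Q$ and $\mathcal W$ depend only on the label, and both classes are realizable in $M_0$. For every $n$ there is a finite enlargement of the state space with the following property. Every $\tau$-collapsing procedure misses by at least $|J_1-J_0|-\tau$, with probability at least $1/2$, on some copy of $M_1$. This copy has the same return and the same $\Phi$ as $M_1$. If each label lies in one region, it also has the same profiles and respects the same graphs.*

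*Proof.* Let $m=16n^2$. Replace each two-state label by $2m$ observed states, split into two halves of size $m$, one for each original state. Whenever $\mu$ or a transition would produce the original state, produce a uniform element of its half instead. Each choice of splits defines a copy of $M_0$ and a copy of $M_1$.

The classes extend through the labels and do not depend on the splits. Within a half, values and Bellman backups are unchanged, while $\mu$ and the occupancy are spread uniformly. This preserves realizability and all the listed quantities.

Draw the splits uniformly at random, and condition on the data in terms of the original states. The data contain $2n$ state occurrences. Except with probability $\binom{2n}2/m\le1/8$, no observed state of a split label occurs twice. Given that none does, symmetry makes the occurrences in each split label a uniformly random sequence of distinct elements of that label, independently across labels.

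So for $i=0,1$, the data from a random copy of $M_i$ are within total variation $1/8$ of a law determined by the law of the label-level data. That law does not depend on $i$, so the two mixtures are within $1/4$ of each other.

On each copy of $M_0$, the output lies in $[J_0-\tau,J_0+\tau]$ with probability at least $3/4$. It therefore does so with probability at least $1/2$ on some copy of $M_1$. ∎

**Proof of Proposition 7.** For claim 1, let $M_1$ have transitions $s_0\to A\to Z_0$ and $B\to Z_1$, with $Z_0$ and $Z_1$ absorbing. The state $Z_1$ pays $R_{\max}$ and all others pay zero. The only two-state label is $\{A,B\}$, with $\nu(B)=a$. Then $J_1=0$ and $J_0=a\gamma^2V$.

On the labels $(s_0,\{A,B\},Z_0,Z_1)$ define

$$w=\frac1{1-\gamma}\Big(1,\ \frac1{1-a},\ \frac1{1-a},\ 0\Big),\qquad q^+=(\gamma^2V,\ \gamma V,\ 0,\ V).$$

Form the classes from these functions, the correct functions for $M_0$, and the constant value functions $0$ and $V$. In $M_1$, the pair $(0,q^+)$ is a bracket. The weight $w$ is correct except at $B$, where its error is $\gamma a/(1-a)$. Hence $\Phi\le a\gamma^2V/(1-a)$, and Lemma 13 applies.

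For claim 2, let $s_0$ pay zero and move with probability $a$ to an absorbing state $Z$, and otherwise to an absorbing zero-reward state. Let $\mu$ be uniform on the two states other than $Z$. Consider the two MDPs in which $Z$ pays $0$ and $R_{\max}$. Put both Q-functions in $\mathcal Q$, and let $\mathcal W=\{w\}$ with $w$ correct off $Z$. Then $\|\rho_w\|_1=a\gamma$.

The two data laws coincide, and the returns differ by $a\gamma V$. The interval contains both returns with probability at least $1-2\delta$. ∎

## C Proofs of Section 5

**Proof of Theorem 8.** Let $(w,q)$ witness the profile. Let $\psi_u$ be the largest multiple of $R_{\max}/n$ that is at most $2D_u-\beta_u+V/n$. Then

$$2D_u-\beta_u+\gamma V/n\ \le\ \psi_u\ \le\ 2D_u-\beta_u+V/n .$$

Since $\beta_u\le D_u\le V$, we have $\psi_u\in[0,3V]$. So $q^+=\min\{V,q+\psi\}$ and $q^-=\max\{0,q-\psi\}$ belong to $\mathcal Q^\sharp$. We check that they form a bracket.

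Fix $x\in\mathcal X_u$. If $q^+(x)=V$, then $\mathcal Tq^+(x)\le q^+(x)$ is immediate. Otherwise $\psi_u<V$. This forces $D_u<V$, so $D_u=\beta_u+\gamma\max_{u\to v}D_v$. On each $\mathcal X_v$ we have $q^+\le Q^\pi+\beta_v+\psi_v$. Therefore

$$\mathcal Tq^+(x)\le Q^\pi(x)+\gamma\max_{u\to v}\big(2D_v+V/n\big)\le q(x)+2D_u-\beta_u+\gamma V/n\le q^+(x).$$

Likewise, if $q^-(x)=0$ then $\mathcal Tq^-(x)\ge q^-(x)$ is immediate. Otherwise $\psi_u<V$, and the same chain applies with signs reversed.

The width of this bracket on $\mathcal X_u$ is at most $2\psi_u\le4D_u+2V/n$. Theorem 4 completes the proof. ∎

**Proof of Theorem 9.** The construction makes the data suggest that the policy enters a decoy path at each region with a weight error. In truth it never does, and the value errors accumulate unseen along that path.

*Parameters.* For each region $u$, let $\bar u$ be an out-neighbor maximizing $D$, and put $p_u=D_u/(2V)\le1/2$. The equation for $D$ gives $0\le p_u-\gamma p_{\bar u}\le\beta_u/(2V)$. Define

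$$b_u=\frac{p_u-\gamma p_{\bar u}}{1-\gamma p_{\bar u}}\in[0,\beta_u/V],\qquad\text{so that}\qquad p_u=b_u+(1-b_u)\gamma p_{\bar u}. \tag{3}$$

*The MDP $M_1$.* For each region $u$ and each of the finitely many payoffs $c\in[-1,1]$ used below, there is an exit state $E(u,c)$ in region $u$. It pays $R_{\max}(1+c)/2$ and moves to $E(\bar u,c)$. A state in region $u$ *exits with payoff $c$* by moving to $E(\bar u,c)$.

Each region $u$ also has a *gate* label $\{A_u,B_u\}$ and a *decoy* label $\{Y_u^+,Y_u^-\}$, both with $\nu$ uniform. All other labels are singletons. Non-exit states pay $R_{\max}/2$ and move as follows.

- For each $u$ with $\alpha_u>0$, with probability $\gamma^{-t_u}\alpha_u$, the state $s_0$ starts a deterministic corridor that follows the chosen walk and reaches $A_u$ at time $t_u$. With the remaining probability, $s_0$ exits with payoff $0$.
- $A_u$ exits with payoff $0$.
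- $B_u$ moves to $Y^+_{\bar u}$ with probability $1/2$, and otherwise exits with payoff $-p_u$.
- $Y_u^\pm$ exits with payoff $\pm1$ with probability $b_u$, and otherwise moves to $Y^+_{\bar u}$.

This MDP and its average $M_0$ both respect $G$.

*Values.* Write the value of a non-exit state $s$ as $\frac V2(1+\gamma h(s))$. The Bellman equation says that $h(s)$ is the expectation of a quantity equal to $c$ upon exit with payoff $c$, and equal to $\gamma h(s')$ otherwise. In $M_1$, Eq. (3) gives

$$h(Y_u^+)=p_u,\qquad h(Y_u^-)=p_u-2b_u,\qquad h(A_u)=0,\qquad h(B_u)=\tfrac12(\gamma p_{\bar u}-p_u).$$

Thus $J_1=V/2$. The two values in the decoy label of region $u$ differ by $\gamma Vb_u\le\beta_u$, and those in its gate differ by at most $\beta_u/8$. Let $q_1$ assign to each label the $M_1$-value of one of its states. Its error in region $u$ is at most $\beta_u$.

In $M_0$ the payoffs $\pm1$ cancel, so $h=0$ on every decoy and $h=-p_u/4$ on gate $u$. That gate has discounted occupancy $\alpha_u$. Hence

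$$J_1-J_0=\sum_u\alpha_u\cdot\frac{\gamma V}2\cdot\frac{p_u}4=\frac\gamma{16}\sum_u\alpha_uD_u .$$

*Weights.* For each label $y$, let $w_1(y)=d_1(y)/\mu(y)$, with $0/0=0$. A trajectory passes through at most one gate, and there $M_0$ imitates $A_u$ with probability $1/2$. Hence $d_1(y)\le2d_0(y)$, and so $w_1\le2/(1-\gamma)$.

In $M_1$, the weight $w_1$ is correct on singleton labels. It is also correct on decoys, which are never visited. On gate $u$ we have $d_1=(\alpha_u,0)$ and $w_1\mu=(\alpha_u/2,\alpha_u/2)$. So its error in region $u$ is exactly $\alpha_u$.

Let $\mathcal W=\{1/(1-\gamma),\,w_1\}$, and let $\mathcal Q$ consist of $q_1$, the Q-function of $M_0$, and the constants $0$ and $V$. Both classes are realizable in $M_0$, and $M_1$ has profile $(\alpha,\beta)$. Lemma 13 completes the proof. ∎

**Proof of Corollary 10.** Suppose there is no walk from $F_{\mathcal W}$ to $F_{\mathcal Q}$. Let $U$ be the union of the regions from which $F_{\mathcal Q}$ can be reached in zero or more steps. Then $U$ is upstream, contains the regions of $F_{\mathcal Q}$, and avoids those of $F_{\mathcal W}$. Apply Corollary 6 and Theorem 5 with $\delta=1/4$, taking $\mathcal U$ to be the family of all unions of regions.

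Conversely, suppose a walk leads from $u\in F_{\mathcal W}$ to $v\in F_{\mathcal Q}$. Set $\alpha_u=\gamma^{t_u}$ and $\beta_v=V$, with all other coordinates zero. Then $\alpha$ is attainable and $\alpha_uD_u>0$. By Theorem 9, once $\tau_n<\gamma\alpha_uD_u/16$, the procedure is invalid with probability at least $1/2$ on one of the instances considered. ∎
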